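# A Short Proof of the Uniqueness of the Nontrivial Markov Boundary via Walks on the Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** When regression covariates sum to a constant, any one of them can be discarded without loss of information, and the response typically has several Markov boundaries. Bhaduri, Ma and Janson showed that, under a connectivity condition, exactly one of these omits two or more covariates, and that bivariate conditional independence hypotheses identify it. We prove their theorem in three short steps, without the intersection property of conditional independence. The idea is to walk through the support, changing two coordinates at a time in a way that leaves the conditional law of the response fixed. The argument works under a strictly weaker hypothesis, which takes only a few lines to verify for continuous and for categorical covariates. We also make precise the notion of support on which the theorem depends.

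## 1 Introduction

### 1.1 Background and Motivation

A covariate vector $X=(X_1,\dots,X_p)$ is compositional if its entries have a fixed sum, as the shares of a budget or the relative abundances of microbes do. Each entry is then a function of the others, so testing the conditional relevance of one covariate at a time reveals nothing about a response $Y$. Two entries, however, can change while the rest stay fixed.

**Example 1.** Let $X_1,\dots,X_4$ be the fractions of a day spent on sleep, work, exercise and leisure. Suppose that $X$ is uniform on the simplex and that $Y$ is $X_1$ plus independent Gaussian noise. Both $\{1\}$ and $\{2,3,4\}$ are minimal sets of covariates carrying all the information about $Y$, but only the first is of interest. It can be recognized from pairs. Trading time between two waking activities does not alter the law of $Y$, and any two days with equal sleep are linked by a sequence of such trades.

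Bhaduri, Ma and Janson (2025), henceforth BMJ, base their tests for covariate importance on a general result of this kind, their Theorem 2.1. We show that the reasoning in Example 1 is enough to prove it.

### 1.2 Contributions

1. **A direct proof of the uniqueness theorem:** BMJ prove an intersection lemma and apply it repeatedly to obtain conditional independence statements for growing sets. They then establish, in two cases, a proposition on blankets of minimum cardinality, and deduce the theorem from it. We need neither the lemma nor the proposition, and we pass from the bivariate hypotheses to the final conditional independence in one step. The proof isolates a weaker sufficient condition, and checking that condition directly replaces the long verifications in their applications.

2. **A precise meaning for the support:** BMJ evaluate conditional laws at individual points of the support. We work under the same convention and state it explicitly. Some such convention is necessary, since the theorem is false for the closed topological support. As a supplement, we prove that the convention places no restriction on the law of $(X,Y)$, and that it holds for the usual discrete, continuous and zero-inflated supports.

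### 1.3 Related work

Uniqueness of Markov boundaries is classically derived from the intersection property (Pearl, 1988). Conditions for that property have been given in terms of $\sigma$-fields (Dawid, 1980; San Martín et al., 2005; see also Berti et al., 2008) and in terms of connectivity of the support (Peters, 2015). Boege (2025) gives a survey. Wang and Wang (2017) characterize uniqueness through the covariates that are individually indispensable, of which a compositional vector has none. Park et al. (2025) treat a related question for linear reductions of compositions.

The only earlier proof of the theorem that we know is BMJ's, which adapts the chain argument of Peters. Our Step 1 applies their chains and their recursion to the support alone, and our Step 3 begins by reproving their Lemma 2.1.

Closest to our method are Herzog et al. (2010) and Rauh and Ay (2011, Lemma 6). For finite state spaces, they encode a family of conditional independence statements by a single graph, on whose components the conditional law of the response is constant. We borrow that graph. Connecting a fiber by local moves is also the idea behind Markov bases (Diaconis and Sturmfels, 1998). What we add is the observation that BMJ's hypothesis is a certificate of connectivity for this graph, together with a justification for using the graph when $X$ is not discrete. No result from these papers is assumed in our proofs.

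### 1.4 Notation

Write $[p]=\{1,\dots,p\}$, $C^c=[p]\setminus C$ and $x_C=(x_j)_{j\in C}$. A *pair* is a two-element subset of $[p]$. The closed simplex is $\mathcal K=\{x\in[0,1]^p:\sum_jx_j=1\}$. Given $\Omega\subseteq\mathbb R^p$ and $x\in\Omega$, the *$C$-slice* through $x$ is the set of points of $\Omega$ that agree with $x$ outside $C$. Unless stated otherwise, $X$ is any random vector in $\mathbb R^p$ and $Y$ takes values in any measurable space.

### 1.5 Outline

Section 2.1 gives the definitions, Section 2.2 states and proves the theorem, and Section 2.3 specializes it. Section 3 discusses the weaker hypothesis. Appendix A proves the supplementary results, none of which is used in the proof of the theorem.

## 2 Identifying important compositional covariates

### 2.1 The Markov boundary

**Definition 2.1** (Markov boundary; Pearl, 1988). A set $M\subseteq[p]$ is a *blanket* if $Y\perp\!\!\!\perp X_{M^c}\mid X_M$, that is, if $\mathbb P(Y\in F\mid X)$ is almost surely a Borel function of $X_M$ for each measurable $F$. A *Markov boundary* is a blanket that is minimal under inclusion. Following BMJ, we call it *nontrivial* if $|M|\le p-2$.

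A superset of a blanket is clearly a blanket. Call the pair $\{i,j\}$ *null* if $\{i,j\}^c$ is a blanket. Let $\mathcal I$ be the family of null pairs, and let
$$\mathcal S=\{j\in[p]: j\text{ belongs to no null pair}\}.$$

### 2.2 Conditions for uniqueness

Fix a support of $X$, by which we mean a Borel set $\Omega$ with $\mathbb P(X\in\Omega)=1$. As in BMJ (Appendix B.3), its $C$-slices serve as the conditional supports given $X_{C^c}$.

**Definition 2.2** (Single equivalence class and set action; BMJ). Let $\Delta$ consist of those $\{A,B\}$, with $A,B\subseteq[p]$, that have the following property. Any two points of an $(A\cup B)$-slice are linked by a finite chain in that slice whose consecutive points agree on $A\setminus B$ or on $B\setminus A$. For a family $Q$ of subsets of $[p]$, put
$$\Delta\circ Q=Q\cup\{A\cup B: A,B\in Q,\ \{A,B\}\in\Delta\}.$$

BMJ's hypothesis is that $\mathcal S^c\in(\Delta\circ)^k\mathcal I$ for some $k\ge0$. Its meaning depends on which points of probability zero are included in $\Omega$.

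**Example 2.** Let $(X_1,X_2)$ be uniform on $(0,\frac14)^2\cup(\frac14,\frac12)^2$, let $X_3=1-X_1-X_2$, and let $Y$ indicate the second square. Each coordinate alone determines $Y$. Hence all pairs are null, $\mathcal S=\emptyset$, and $\{1\}$, $\{2\}$, $\{3\}$ are all nontrivial Markov boundaries. But the closed squares share a corner. With the closed support, therefore, $\{\{1,3\},\{2,3\}\}\in\Delta$ and $\mathcal S^c\in\Delta\circ\mathcal I$.

BMJ's argument implicitly excludes such a corner. The first displayed equality in their Appendix B.1 treats conditional independence as an identity at every point of the support. In terms of $q_F(x)=\mathbb P(Y\in F\mid X=x)$, it says that
$$Y\perp\!\!\!\perp X_C\mid X_{C^c}\quad\Longrightarrow\quad q_F\text{ is constant on each }C\text{-slice}.\tag{1}$$
We need this only for pairs.

**Definition 2.3** (Admissible support). The support $\Omega$ is *admissible* if, for each measurable $F$, there is a Borel function $q_F:\Omega\to[0,1]$ such that $q_F(X)=\mathbb P(Y\in F\mid X)$ almost surely and (1) holds for all pairs $C$.

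The following result, proved in Appendix A.1, shows that admissibility is only a matter of choosing the support properly.

**Proposition 2.1.** *For every response $Y$, the following supports are admissible, and in fact satisfy (1) for all $C\subseteq[p]$:*

*(i) the set of atoms of a discrete $X$;*

*(ii) a relatively open subset of $\mathcal K$, or of an affine subspace, on which the law of $X$ is equivalent to Lebesgue measure of the corresponding dimension;*

*(iii) a subset of $\mathcal K$ that meets each open face in a relatively open (possibly empty) set, on which the law of $X$ is equivalent to Lebesgue measure on that face.*

*Moreover, for arbitrary $(X,Y)$, every support has the same property after a suitable set of probability zero is removed.*

Call two points of $\Omega$ *adjacent* if they agree outside some null pair. A *walk* is a finite sequence in $\Omega$ whose consecutive points are adjacent. Walks play the role of the sequences of trades in Example 1.

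**Theorem 2.1** (Uniqueness). *Let $\Omega$ be admissible. If $\mathcal S=[p]$, then $Y$ has no nontrivial Markov boundary. If $\mathcal S\ne[p]$, then each of the following statements implies the next:*

*(a) $\mathcal S^c\in(\Delta\circ)^k\mathcal I$ for some $k\ge0$;*

*(b) any two points of $\Omega$ that agree on $\mathcal S$ are joined by a walk;*

*(c) $\mathcal S$ is a nontrivial Markov boundary, and there is no other.*

BMJ's Theorem 2.1 consists of the first assertion and the implication (a) $\Rightarrow$ (c).

*Proof.* **Step 1: (a) implies (b).** We show by induction on $k$ that, for $C\in(\Delta\circ)^k\mathcal I$, any two points of a $C$-slice are joined by a walk. For $k=0$ they are adjacent. Now let $C=A\cup B$, where $\{A,B\}\in\Delta$ and the claim holds for $A$ and $B$. Two points of a $C$-slice that agree on $A\setminus B$ lie in one $B$-slice, and two that agree on $B\setminus A$ lie in one $A$-slice. So each link of the chain in Definition 2.2 can be replaced by a walk. This completes the induction, and $C=\mathcal S^c$ gives (b).

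**Step 2: (b) implies that $\mathcal S$ is a blanket.** By (1), $q_F$ is constant along walks, hence on each $\mathcal S^c$-slice. Almost surely, the conditional law of $X$ given $X_{\mathcal S}$ is concentrated on the $\mathcal S^c$-slice through $X$. Thus $q_F(X)=\mathbb E[q_F(X)\mid X_{\mathcal S}]$ almost surely, and the right side is a Borel function of $X_{\mathcal S}$.

**Step 3: Minimality.** Let $M$ be a blanket with $|M|\le p-2$. Each $j\notin M$ lies in a pair disjoint from $M$, and that pair is null because its complement contains $M$. Hence $\mathcal S\subseteq M$. If $\mathcal S=[p]$, no such $M$ can exist. Otherwise there is a null pair, so $|\mathcal S|\le p-2$. Under (b), $\mathcal S$ is then the least blanket of size at most $p-2$, and therefore the only minimal one. $\square$

**Remark 1.** One might impose Definition 2.2 only on almost every slice. If (1) is available for all $C$, as in BMJ and in Proposition 2.1, then (a) still implies (c). Run Step 1 with the claim "every $q_F$ is constant on each $C$-slice". The chains give constancy on almost every $C$-slice, the argument of Step 2 makes $C^c$ a blanket, and (1) extends the constancy to all $C$-slices.

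### 2.3 Special cases of Theorem 2.1

Condition (b) can be checked without computing $\Delta$. The *null graph* is the graph with vertex set $\mathcal S^c$ and edge set $\mathcal I$.

#### 2.3.1 Continuous covariates

If the null graph is connected, a small amount of mass can be carried along its edges between any two coordinates in $\mathcal S^c$. This gives BMJ's Corollary 2.1, with their path-connectedness assumption needed only for the index set $\mathcal S$. The proof is in Appendix A.2.

**Corollary 2.1.** *Suppose that $\mathcal S\neq[p]$ and that:*

*(i) the null graph is connected;*

*(ii) $X=Z/\sum_jZ_j$, where $Z$ has a density $f$ that is continuous on $[0,\infty)^p\setminus\{0\}$ and vanishes elsewhere, and each nonempty set $\{z: f(z)>0,\ z_{\mathcal S}/\sum_jz_j=c\}$ is path connected.*

*Then conclusion (c) of Theorem 2.1 holds.*

#### 2.3.2 Categorical covariates

For binary covariates the natural move is a swap. The next result, proved in Appendix A.3, is BMJ's Corollary C.1 on gene knockout designs. The case $L=1$ is a one-hot encoded factor.

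**Corollary 2.2.** *Suppose that $\mathcal S\ne[p]$, that the null graph is connected, and that $X$ takes values in $\{x\in\{0,1\}^p:\sum_jx_j=L\}$, each with positive probability. Then conclusion (c) of Theorem 2.1 holds.*

## 3 Discussion

BMJ's hypothesis (a) enters the proof only through condition (b), which is strictly weaker. For instance, let $3X$ be uniform on
$$(1,1,1),\quad(1,2,0),\quad(0,1,2),\quad(2,0,1),$$
and let $Y$ be independent of $X$. All pairs are null and the first point is adjacent to the other three, so (b) holds. For distinct pairs $A$ and $B$, however, one of the last three points agrees with no other point on $A\setminus B$ or on $B\setminus A$. Hence $\Delta\circ\mathcal I=\mathcal I$, and (a) fails.

For discrete $X$, with $\Omega$ its set of atoms, (b) is the weakest sufficient condition that depends only on $\Omega$ and $\mathcal I$. To see this, follow the idea of Peters (2015, Proposition 2) and let $Y'$ be the set of points reachable from $X$ by a walk. Every pair that is null for $Y$ is null for $Y'$ by construction. The converse holds because each $q_F(X)$ is a function of $Y'$. So $Y$ and $Y'$ have the same $\mathcal I$ and $\mathcal S$. If (b) fails, then $Y'$ is not a function of $X_{\mathcal S}$, and $\mathcal S$ is not a blanket for $Y'$.

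## A Proofs of Supplementary Results

### A.1 Proof of Proposition 2.1

**Case (i).** An almost sure identity holds at every atom.

**Cases (ii) and (iii).** We replace an arbitrary version of $q_F$ by its approximate limit. For $x\in\Omega$, let $G_x$ be the simplex or affine subspace in case (ii), and the open face containing $x$ in case (iii). Put
$$T_x=\{\lambda(y-x):y\in G_x,\ \lambda\ge0\}.$$
Only finitely many such convex cones occur. Let $\xi_x$ be a standard Gaussian vector on the span of $T_x$, conditioned to lie in $T_x$.

Fix $F$ and a Borel function $q:\mathbb R^p\to[0,1]$ with $q(X)=\mathbb P(Y\in F\mid X)$ almost surely. If $q(x+\xi_x/n)$ converges in probability to a constant as $n\to\infty$, let $q_F(x)$ be that constant. Otherwise let $q_F(x)=0$. The mean and variance of $q(x+\xi_x/n)$ are Borel in $x$, so $q_F$ is Borel. By the Lebesgue differentiation theorem, applied in the relative interior of each of the finitely many sets $G_x$, we have $q_F(X)=q(X)$ almost surely.

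Suppose that $C^c$ is a blanket, and write $\pi x=x_{C^c}$. For some Borel $g$, we have $q=g\circ\pi$ Lebesgue-almost everywhere on each $\Omega\cap G_x$. The vector $x+\xi_x/n$ has a density on the affine hull of $G_x$, and it lies in $\Omega\cap G_x$ with probability tending to one. Hence, with probability tending to one,
$$q(x+\xi_x/n)=g(\pi x+\pi\xi_x/n).\tag{2}$$

Let $x\ne x'$ lie in one $C$-slice. We claim that $\pi T_x=\pi T_{x'}$. For an affine subspace, $T_x=T_{x'}$. Otherwise $T_x$ is defined by $\sum_jt_j=0$ together with one condition for each $j$ with $x_j=0$, namely $t_j\ge0$ in case (ii) and $t_j=0$ in case (iii). The vectors $x_C$ and $x'_C$ are distinct and nonnegative and have equal sums, so each has a positive entry. The corresponding coordinate of $t$ can be adjusted freely to make $\sum_jt_j=0$. Thus both projected cones are defined by the conditions with $j\notin C$ alone, and these are the same for $x$ and $x'$.

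The laws of $\pi\xi_x$ and $\pi\xi_{x'}$ are therefore both equivalent to Lebesgue measure on this common cone, taken within its span. Convergence in probability is unaffected by an equivalent change of probability measure. Since $\pi x=\pi x'$, equation (2) shows that the constant limit exists at $x$ exactly when it exists at $x'$, with the same value. Hence $q_F(x)=q_F(x')$.

**Arbitrary $(X,Y)$.** The space $L^1$ of the law of $X$ is separable. So among the functions $\mathbb P(Y\in F\mid X=\cdot)$ there is a countable dense family, with Borel versions $q_1,q_2,\dots$ valued in $[0,1]$. For each $n$ and each blanket $M$, the function $q_n$ equals a function of $x_M$ outside a Borel null set. Remove these countably many sets from $\Omega$. Every $q_n$ now satisfies (1) for all $C$. Given $F$, some sequence drawn from the $q_n$ converges almost everywhere to $\mathbb P(Y\in F\mid X=\cdot)$. Its pointwise upper limit is a version that still satisfies (1). $\square$

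### A.2 Proof of Corollary 2.1

Substituting $z=tx$ shows that $X$ has a density on $\mathcal K$ proportional to $\int_0^\infty f(tx)\,t^{p-1}dt$. By continuity of $f$, this is positive exactly on
$$\Omega=\{x\in\mathcal K:f(tx)>0\text{ for some }t>0\},$$
which is relatively open in $\mathcal K$. So $\Omega$ is admissible by Proposition 2.1(ii). Each $\mathcal S^c$-slice is connected, being the image under $z\mapsto z/\sum_jz_j$ of a set in assumption (ii). To prove (b), it therefore suffices to join each $x\in\Omega$ by a walk to all nearby points $y$ of its slice.

Choose $r>0$ such that $\Omega$ contains every point of $\mathcal K$ within $\ell^1$ distance $r$ of $x$, and suppose $\|y-x\|_1\le r$. Divide the surpluses $(x_i-y_i)_+$ into finitely many parcels, and assign them destinations so as to fill the deficits $(y_j-x_j)_+$. Carry each parcel to its destination along the null graph, one edge at a time. Every move changes only a null pair and stays in $\mathcal K$. The parcels have total mass $\|y-x\|_1/2$, so every intermediate point is within distance $r$ of $x$ and lies in $\Omega$. This is a walk from $x$ to $y$, and Theorem 2.1 applies. $\square$

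### A.3 Proof of Corollary 2.2

Let $\Omega$ be the set of atoms. Two points of $\Omega$ that agree on $\mathcal S$ differ by a permutation of the coordinates in $\mathcal S^c$. The transpositions along the edges of a connected graph generate all permutations of its vertices. Each transposition of a null pair takes a point of $\Omega$ to an adjacent point of $\Omega$. Hence (b) holds, and Theorem 2.1 applies. $\square$
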